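# Dimension-free overlap expansions for the Holevo information and optimal quantum discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holevo's fidelity and the Petz-Rényi relative entropies can often be evaluated for many-body states, but they only bound how well the states can be distinguished. We show that the gap closes when the overlap $\mathrm{tr}(\rho^\alpha\sigma^{1-\alpha})$ is extended to longer products of complex powers. For a given prior on finitely many states and a given additive error, the Holevo information, the accessible information and the minimum discrimination error are each approximated by a finite linear combination of such overlaps. The combination depends neither on the states nor on the dimension. For a fixed number of states and fixed additive error, this gives deterministic algorithms with polynomially many arithmetic operations for product states, Gaussian states, and Gibbs states of interacting nearest-neighbor chains at fixed positive temperature. In the same sense, we compute the von Neumann entropy of a fixed number of disjoint spin blocks, and the logarithmic negativity of two adjacent blocks, in free-fermion chains.

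## Introduction

The fidelity $F_H=[\mathrm{tr}(\sqrt\rho\sqrt\sigma)]^2$ controls the trace distance $T=\frac12|\rho-\sigma|_1$ through Holevo's inequality $T\le\sqrt{1-F_H}$ [1], which Salazar extended to the symmetric Petz-Rényi family [2]. Such bounds are useful because $\mathrm{tr}(\rho^\alpha\sigma^{1-\alpha})$ factorizes over tensor products and is explicit for Gaussian states. Sums and differences of states keep neither structure.

The argument of [2] passes through the triangular discrimination $\delta=\frac12\sum(P-Q)^2/(P+Q)$ of the Nussbaum-Szkoła distributions $P,Q$ [3]. Together with a recent bound of Cheng and Liu [4], it gives
$$\delta\le T\le\sqrt\delta. \tag{1}$$
Both ends are attained. Two pure states with $|\langle\psi|\phi\rangle|^2=1-\delta$ have $T=\sqrt\delta$, while the commuting states $(1-\delta,\delta,0)$ and $(1-\delta,0,\delta)$ have $T=\delta$. The two pairs have the same Petz-Rényi relative entropies.

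This raises a question: is there a larger family of multiplicative quantities that determines distinguishability to any accuracy, uniformly in the dimension? We ask it for any finite number of states. The entropy of a mixture then enters, and the optimal measurement no longer has a closed form.

Let $\mathbf A=(A_1,\dots,A_m)$ be Hermitian matrices of any common size, with $|\mathbf A|_1:=\sum_j|A_j|_1\le1$. The main example is an ensemble, $A_j=p_j\rho_j$. For $\mathrm{Re}\,z>0$ we use the signed power $A^z:=\mathrm{sign}(A)|A|^z$, which vanishes on the kernel. An *overlap of order $k$* is
$$W(\mathbf A):=\mathrm{tr}\big(A_{j_1}^{z_1}\cdots A_{j_k}^{z_k}\big),\qquad z_l=\frac1k+i\tau_l,\qquad \tau_l\in\mathbb R,\quad\sum_l\tau_l=0. \tag{2}$$
Overlaps factorize over tensor products. Order two contains $\sqrt{F_H}$ and the Petz-Rényi traces on the line $\mathrm{Re}\,\alpha=1/2$.

We say that a function $F$ has an *overlap expansion* if, for every $\epsilon\in(0,1)$, there is a finite list of overlaps $W_w$ and complex numbers $c_w$ such that
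$$\Big|F(\mathbf A)-\sum_wc_wW_w(\mathbf A)\Big|\le\epsilon \tag{3}$$
in every dimension and for every $\mathbf A$ with $|\mathbf A|_1\le1$.

Write $X:=\sum_jA_j$ and $S(A):=-\mathrm{tr}(A\ln|A|)$. Given Hermitian $d\times d$ matrices $C_j$ with operator norm $\|C_j\|\le1$, define
$$\Delta S(\mathbf A):=S(X)-\sum_jS(A_j),\qquad \Phi_C(\mathbf A):=\max_\Lambda\sum_j\mathrm{tr}[C_j\Lambda(A_j)], \tag{4}$$
where $\Lambda$ runs over all channels with $d$-dimensional output. Diagonal matrices $C_j$ describe measurements with $d$ outcomes and arbitrary payoffs. Our main result is the following.

**Theorem 1** (*Overlap expansion*). *For each $m$ and $C$, the functions $|X|_1$, $\Delta S$ and $\Phi_C$ have overlap expansions.*

*For $|X|_1$ and $\Delta S$, overlaps of order at most $K=O(m/\epsilon)$ suffice, and the list can be built in $2^{O(K^2\log K)}$ operations. For $|X|_1$ with $m\ge2$, order $\Omega(1/\epsilon)$ is necessary. For $\Phi_C$, the list is computable from $C$ and $\epsilon$, but we claim no comparable bound on its size.*

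The case of $\Phi_C$ follows from an exact criterion.

**Theorem 2** (*Criterion*). *Let $F$ be a real function of $m$ Hermitian matrices, defined in every dimension. Assume that it is invariant under simultaneous unitary conjugation, additive over direct sums and positively homogeneous of degree one, and that $|F(\mathbf A)-F(\mathbf B)|\le|\mathbf A-\mathbf B|_1$.*

*Then $F$ has an overlap expansion if and only if, for every $\eta>0$, some polynomial $\mathsf p$ in $m$ noncommuting variables satisfies*
$$|F(\mathbf B)-\mathrm{tr}\,\mathsf p(\mathbf B)|\le\eta D \tag{5}$$
*for every dimension $D$ and all Hermitian $D\times D$ matrices with $\|B_j\|\le1$.*

We first outline the proof, then give the applications to many-body systems and compare them with earlier work. Complete proofs are in the Appendix.

## Formalism

An estimate such as (5) is of no direct use for many-body states. Their typical eigenvalues are exponentially small and spread over many orders of magnitude. We therefore work at one scale $s$ at a time, clip each $A_j/s$ to a bounded interval, and integrate over $s$.

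Let $N(s)$ be the total number of eigenvalues of $A_1,\dots,A_m$ with modulus larger than $s$. Then
$$\int_0^\infty N(s)\,ds=|\mathbf A|_1\le1. \tag{6}$$
We bound every error at scale $s$ by a multiple of $N(s)$, so the dimension drops out.

For the trace norm and the entropy, this follows from eigenvalue interlacing (Lemma 2). The quantity $\Phi_C$ is a semidefinite program and needs two other steps. First, it is nearly additive over wide windows of scales. Second, within one window it is approximated by a gradient iteration whose iterates are polynomials in the data (Lemma 3).

In each case we are left with scale integrals of traces of products of clipped matrices. A Mellin transform turns these into overlaps (Lemma 1), and the integration over $s$ imposes $\sum_lz_l=1$.

## Discussion

For an ensemble $\{p_j,\rho_j\}$, let $\chi=S(\sum_jp_j\rho_j)-\sum_jp_jS(\rho_j)$ be the Holevo information. Let $I_{\rm acc}$ be the largest mutual information between $j$ and the outcome of a measurement, and let $P_{\rm err}$ be the smallest probability of misidentifying $j$. Arbitrary global measurements are allowed.

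Running times below count exact arithmetic operations, comparisons and elementary functions. Diagonalizing a Hermitian matrix has a cost polynomial in its size.

**Corollary 1** (*Many-body ensembles*). *Fix $m$ and $\epsilon$. Suppose that $\rho_1,\dots,\rho_m$ all belong to one of the following families:*

*(a) product states on the same $n$ subsystems, given by their factors;*

*(b) Gaussian states of $n$ fermionic modes, or of $n$ bosonic modes, given by their first and second moments;*

*(c) Gibbs states $e^{-\beta H_j}/Z_j$ of open chains of $n$ sites, with fixed local dimension, fixed $\beta<\infty$, and arbitrary nearest-neighbor terms of norm at most one.*

*Then $\chi$, $I_{\rm acc}$, $P_{\rm err}$, the capacity $\max_p\chi$, and the trace distance between any two mixtures of the $\rho_j$ can be computed deterministically to additive error $\epsilon$ in polynomial time. The degree of the polynomial does not depend on $m$ or $\epsilon$. In case (c), the time is $O(n^{1+\theta})$ for every fixed $\theta>0$.*

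Theorem 1 also covers signed sums of nonpositive operators. These arise from the Jordan-Wigner transformation.

**Corollary 2** (*Entanglement in free-fermion chains*). *Let $\omega$ be a state of $n$ spins that is Gaussian in the Jordan-Wigner fermions, given by its covariance matrix. For fixed $r$ and $\epsilon$, the following can be computed deterministically to additive error $\epsilon$ in time polynomial in $n$:*

*(a) the von Neumann entropy of the reduced spin state of any $r$ disjoint blocks;*

*(b) the logarithmic negativity $\ln|\omega_{12}^{T_2}|_1$ of any two adjacent blocks, where $T_2$ is the ordinary partial transpose on spins.*

Fagotti and Calabrese wrote the state of two disjoint blocks as a combination of four Gaussian operators [5]. Eisler and Zimborás wrote the partial transpose as a combination of two [6]. We use both decompositions. Because the terms need not commute, they have mainly yielded integer moments [5–7] and bounds on the negativity [8].

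Replica methods try to recover the entropy or the trace norm from integer moments by analytic continuation, as in [9] for the trace distance. Relation (3) needs no continuation, and its error bound holds for all system sizes.

For the trace distance of two states, He, Myrisiotis, Nie and Wan gave a constant-factor approximation for product states [10]. Their guarantee is relative, so it is not comparable with our additive one. For bosonic Gaussian states, the algorithm of [11] is exponential in the number of modes, and Krylov methods were developed in [12]. For several states, Cheng and Liu determine $P_{\rm err}$ up to constant factors from pairwise data [4]. We know of no earlier polynomial-time method for $\chi$, $I_{\rm acc}$ or the multistate $P_{\rm err}$ of general mixed states in the families above.

The closest conceptual precedent is due to Guţă and Jenčová [13]. They describe a family of states, up to reversible processing, by expectations of products of Connes cocycles. Theorem 1 is a finite and uniform statement in the same spirit. In particular, if every overlap converges along a sequence of ensembles with fixed prior, then $\chi$, $I_{\rm acc}$ and $P_{\rm err}$ converge, however fast the dimension grows. The integration over scales is modeled on the trace in Haagerup's construction of noncommutative $L^p$ spaces [14].

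## Conclusions

The Petz-Rényi traces form the second level of a hierarchy of multiplicative overlaps. That level leaves the gap (1). Higher levels close it uniformly in the dimension, and they also approximate entropies of mixtures and optimal payoffs of measurements.

The errors are additive, so the results do not resolve exponentially small error probabilities. The constants also grow quickly with $m$ and $1/\epsilon$, especially for $\Phi_C$. We have established polynomial scaling in the system size, and practical versions of the algorithms remain to be found.

## Appendix

**Definition 1.** For $M>0$, let $[x]_M:=\mathrm{sign}(x)\min(|x|,M)$. Functions act on Hermitian matrices by spectral calculus, and on tuples entry by entry.

**Lemma 1.** *Let $k\ge2$, $M_1,\dots,M_k\ge1$ and $|\mathbf A|_1\le1$. With $W(\tau)$ given by (2),*
$$\int_0^\infty\mathrm{tr}\prod_{l=1}^k[A_{j_l}/s]_{M_l}\,ds=\int_{\mathbb R^{k-1}}W(\tau)\mu(\tau)\,d\tau_1\cdots d\tau_{k-1}, \tag{7}$$
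*where*
$$\mu(\tau):=(2\pi)^{1-k}\prod_{l=1}^k\frac{M_l^{1-z_l}}{z_l(1-z_l)}.$$
*For each $\eta\in(0,1)$, a finite Riemann sum with nodes independent of $\mathbf A$ approximates the right side within $\eta$. If all $M_l=1$, it needs at most $(k^k/\eta)^{O(k)}$ terms.*

*Proof.* For $x>0$ and $0<\mathrm{Re}\,z<1$, direct integration and Mellin inversion give
$$\int_0^\infty[x/s]_M\,s^{z-1}ds=\frac{M^{1-z}x^z}{z(1-z)},\qquad [x]_M=\frac1{2\pi}\int\frac{M^{1-z}x^z}{z(1-z)}\,d(\mathrm{Im}\,z).$$
With signed powers, both formulas hold for all real $x$. Apply the second to the first $k-1$ factors in (7), and then integrate over $s$ using the first. All integrals converge absolutely, so (7) follows.

By Hölder's inequality for Schatten norms, $|\mathrm{tr}\prod_lA_{j_l}^{z_l}|\le1$ whenever $\mathrm{Re}\,z_l>0$ and $\sum_lz_l=1$. Replace $(z_l,z_k)$ by $(z_l+\zeta,z_k-\zeta)$ and apply Cauchy's estimate on $|\zeta|<1/k$. This gives
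$$|W|\le1,\qquad|\partial W/\partial\tau_l|\le k.$$

Next, $|z_l(1-z_l)|\ge(2k)^{-1}+\tau_l^2$. Up to a factor $\prod_lM_l$, we therefore have $\int|\mu|\le k^{O(k)}$, and the mass of $|\mu|$ outside $[-R,R]^{k-1}$ is at most $k^{O(k)}/R$.

Put $L=5k+\max_l\ln M_l$. Each partial derivative of $\mu$ and of $W\mu$ is bounded in modulus by $L|\mu|$. A Riemann sum of mesh $h\le1/(kL)$ on the cube thus has error $O(kLh)\int|\mu|$. Choosing $R$ and $h$ proves the remaining claims. ∎

**Definition 2.** For odd $\nu\ge1$, let
$$u(x):=\frac1\nu\int_0^x\frac{\sin^2(\nu\arcsin y)}{y^2}\,dy,\qquad|x|\le1.$$
This is an odd polynomial of degree $2\nu-1$. Extend it continuously by constants outside $[-1,1]$, and set $\kappa:=\int_0^\infty u(t)^2t^{-2}dt$.

**Lemma 2.** *Let $|\mathbf A|_1\le1$, $B_j(s):=[A_j/s]_1$ and $\bar B(s):=\frac1m\sum_jB_j(s)$. Then $\kappa\ge\nu/2$, and*
$$\Big||X|_1-\frac m\kappa\int_0^\infty\mathrm{tr}\,u(\bar B)^2\,ds\Big|\le\frac{16m}\nu, \tag{8}$$
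$$\Big|\Delta S-\frac m\nu\int_0^\infty\mathrm{tr}\Big[u(\bar B)-\sum_ju(B_j/m)\Big]ds\Big|\le\frac{8m}\nu. \tag{9}$$

*Proof.* We have $0\le u'(y)\le\min(\nu,1/(\nu y^2))$, so $|u|\le2$. The total variations of $u$ and $u^2$ are therefore at most $4$ and $8$.

For $0\le y\le1/\nu$, we have $\sin(\nu\arcsin y)\ge\sin(\nu y)\ge\nu y\sin1$. Hence $u(1/\nu)\ge\sin^21$, and $\kappa\ge\nu\sin^41\ge\nu/2$.

By the min-max principle, the eigenvalue counting functions of Hermitian matrices $Y,Y'$ differ by at most $\mathrm{rank}(Y-Y')$. Integrating against $g'$ gives the standard bound
$$|\mathrm{tr}\,g(Y)-\mathrm{tr}\,g(Y')|\le\mathrm{rank}(Y-Y')\int|g'|. \tag{10}$$

A change of variables for each eigenvalue gives
$$\int_0^\infty\mathrm{tr}\,u\Big(\frac X{ms}\Big)^2ds=\frac\kappa m|X|_1.$$
The matrix $X/(ms)-\bar B(s)$ has rank at most $N(s)$. Thus (6) and (10) give (8).

For the entropy, note that $u(t)=\nu t+O(t^3)$. For $x\ne0$ and $L\to\infty$, it follows that
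$$\int_0^Lu\Big(\frac x{ms}\Big)ds=\frac xm\int_{|x|/(mL)}^\infty\frac{u(t)}{t^2}\,dt=\frac xm\Big(\nu\ln\frac{mL}{|x|}+c\Big)+o(1),$$
where $c$ does not depend on $x$. Sum over eigenvalues. The terms linear in $x$ cancel because $\mathrm{tr}X=\sum_j\mathrm{tr}A_j$, and we obtain
$$\int_0^\infty\mathrm{tr}\Big[u\Big(\frac X{ms}\Big)-\sum_ju\Big(\frac{A_j}{ms}\Big)\Big]ds=\frac\nu m\,\Delta S.$$
By (10), replacing every $A_j/s$ by $B_j(s)$ changes the integrand by at most $8N(s)$. This gives (9). ∎

**Proof of Theorem 2.** Assume (5). Fix $M>1$, and put
$$f(x):=[x]_M-[x]_1,\qquad\varphi(s):=F([\mathbf A]_s).$$
Then $[\mathbf A]_{Ms}=[\mathbf A]_s+sf(\mathbf A/s)$.

Let $P$ project onto the sum of the ranges of the matrices $f(A_j/s)$. Its rank is at most $N(s)$. Set $A_j':=(1-P)[A_j]_s(1-P)$. Since $\|[A_j]_s\|\le s$,
$$|[\mathbf A]_s-\mathbf A'|_1\le2msN(s).$$
The tuples $\mathbf A'$ and $sf(\mathbf A/s)$ are supported on orthogonal subspaces, so $F$ is additive on their sum. Using the Lipschitz bound twice, we get
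$$|\varphi(Ms)-\varphi(s)-sF(f(\mathbf A/s))|\le4msN(s). \tag{11}$$

Take the polynomial in (5) for $\eta=1/(2M)$. Since $F(0)=0$, its constant term has modulus at most $\eta$. Removing this term and rescaling gives a polynomial $\mathsf q$, without constant term, such that $|F(\mathbf B)-\mathrm{tr}\,\mathsf q(\mathbf B)|\le D$ whenever $\|B_j\|\le M$.

For $\mathbf B=f(\mathbf A/s)$, neither $F(\mathbf B)$ nor $\mathrm{tr}\,\mathsf q(\mathbf B)$ changes upon restriction to the range of $P$. Hence
$$|F(f(\mathbf A/s))-\mathrm{tr}\,\mathsf q(f(\mathbf A/s))|\le N(s). \tag{12}$$

The function $\varphi$ is $O(s)$ near zero and equals $F(\mathbf A)$ for large $s$. Therefore
$$\int_0^\infty[\varphi(Ms)-\varphi(s)]\,\frac{ds}s=F(\mathbf A)\ln M.$$
Combining this with (6), (11) and (12) yields
$$\Big|F(\mathbf A)-\frac1{\ln M}\int_0^\infty\mathrm{tr}\,\mathsf q(f(\mathbf A/s))\,ds\Big|\le\frac{4m+1}{\ln M}. \tag{13}$$

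Choose $M$ so that the right side is at most $\epsilon/2$. The linear terms of $\mathsf q$ give overlaps of order one, since $\int_0^\infty f(x/s)ds=x\ln M$. Expanding $f=[\cdot]_M-[\cdot]_1$ in the other terms gives finitely many integrals of the form (7). Lemma 1 now proves (3). The construction is effective once $\mathsf p$ is known.

Conversely, assume (3). Both $F$ and the overlaps are homogeneous of degree one, so the error on contractions of size $D$ is at most $\epsilon mD$. Each function $x\mapsto x^z$ is continuous on $[-1,1]$. Approximating the finitely many such functions uniformly by polynomials proves (5). ∎

**Lemma 3.** *The function $\Phi_C$ satisfies the assumptions of Theorem 2. It also satisfies (5), with a polynomial computable from $C$ and $\eta$.*

*Proof.* Invariance and homogeneity are clear. The Lipschitz bound holds because channels contract the trace norm. For additivity, a channel on a direct sum restricts to a channel on each summand. Conversely, channels on the summands can be combined by first measuring which summand is occupied.

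Let $\|B_j\|\le1$ in dimension $D$, and put $V=\sum_jB_j\otimes C_j^T$. Represent a channel by $J=\sum_{a,b}\Lambda^\dagger(|a\rangle\langle b|)\otimes|a\rangle\langle b|$. Semidefinite duality gives
$$\Phi_C(\mathbf B)=\max\{\mathrm{tr}JV:J\ge0,\ \mathrm{tr}_2J=1\}=\min\{\mathrm{tr}Y:Y\otimes1\ge V\}.$$
Both programs are strictly feasible, so optimizers $J_*,Y_*$ exist and satisfy $(Y_*\otimes1)J_*=VJ_*$. Taking the partial trace gives $Y_*=\sum_jB_j\Lambda_*^\dagger(C_j)$, and hence $\|Y_*\|\le m$. The $d$ diagonal blocks of $J_*$ are at most $1$, so $J_*\le d$.

Define the Lagrangian
$$\mathcal L(J,Y):=\mathrm{tr}Y+\mathrm{tr}[J(V-Y\otimes1)].$$
For every $J\ge0$ and every Hermitian $Y$,
$$\mathcal L(J,Y_*)\le\Phi_C(\mathbf B)=\mathcal L(J_*,Y)\le\mathrm{tr}Y+d\,\mathrm{tr}(V-Y\otimes1)_+. \tag{14}$$

Fix an integer $\nu\ge1$ and set $R=m+\nu d^2$. Choose a polynomial $g$ such that
$$0\le g(x)\le1,\qquad xg(x)\ge x_+-1/\nu\qquad(|x|\le R).$$
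A sufficiently accurate Bernstein polynomial of $\min(1,\nu x_+)$ has these properties. Starting from $Y_0=0$, define for $0\le t<\nu^2$
$$J_t=d\,g(V-Y_t\otimes1),\qquad G_t=1-\mathrm{tr}_2J_t,\qquad Y_{t+1}=Y_t-G_t/\nu.$$
By induction, $\|Y_t\|\le td^2/\nu$, $0\le J_t\le d$ and $\|G_t\|\le d^2$.

The right inequality in (14) gives
$$\mathcal L(J_t,Y_t)\ge\Phi_C(\mathbf B)-d^2D/\nu.$$
The left inequality, followed by the usual identity for gradient descent [15], gives
$$\mathcal L(J_t,Y_t)-\Phi_C(\mathbf B)\le\mathrm{tr}[G_t(Y_t-Y_*)]=\frac\nu2\big(|Y_t-Y_*|_2^2-|Y_{t+1}-Y_*|_2^2\big)+\frac{|G_t|_2^2}{2\nu},$$
where $|\cdot|_2$ is the Hilbert-Schmidt norm. Averaging over $t$, we find
$$\Big|\Phi_C(\mathbf B)-\frac1{\nu^2}\sum_t\mathcal L(J_t,Y_t)\Big|\le\frac{m^2+d^4}\nu\,D.$$

The matrix $Y_t$ and each of the $d^2$ blocks of $J_t$ are polynomials in $B_1,\dots,B_m$, with coefficients independent of $\mathbf B$ and $D$. The average is therefore $\mathrm{tr}\,\mathsf p(\mathbf B)$ for an explicit polynomial $\mathsf p$. Taking $\nu$ large proves (5). ∎

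**Proof of Theorem 1.** The statement on $\Phi_C$ follows from Theorem 2 and Lemma 3.

For the other two functions, use Lemma 2 with the smallest odd $\nu\ge32m/\epsilon$, and put $K=4\nu$. All arguments of $u$ in (8) and (9) are contractions. The integrands are thus traces of polynomials in the $B_j(s)$, of degree at most $K$ and with no constant or linear terms.

There are at most $Km^K$ monomials. Their coefficients have total modulus $2^{O(K)}$, because $\sin(\nu\arcsin y)$ is a Chebyshev polynomial up to sign. Applying Lemma 1 to each monomial with accuracy $2^{-O(K)}$ gives (3), with $2^{O(K^2\log K)}$ explicit terms.

For the lower bound, take $A_1=\frac12|\psi\rangle\langle\psi|$ and $A_2=-\frac12|\phi\rangle\langle\phi|$ with $|\langle\psi|\phi\rangle|^2=1-x^2$, and let the other $A_j$ vanish. Then $|X|_1=|x|$. Every overlap of $A_1,A_2$ of order at most $K$ equals $\pm\frac12(1-x^2)^j$ with $2j\le K$. By Bernstein's theorem [16], a polynomial of degree $K$ differs from $|x|$ by at least $c/K$ somewhere on $[-1,1]$, for an absolute constant $c>0$. Hence $K\ge c/\epsilon$. ∎

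**Definition 3.** Let $\gamma_1,\dots,\gamma_{2n}$ be Majorana operators. An even operator $G$ with $\mathrm{tr}G\ne0$ is *Gaussian* if it obeys Wick's rule: for linear forms $v_a$ in the Majoranas, $\mathrm{tr}(Gv_1\cdots v_{2N})/\mathrm{tr}G$ is the Pfaffian of the pair values $\mathrm{tr}(Gv_av_b)/\mathrm{tr}G$, $a<b$. Positivity is not required. By the anticommutation relations, it suffices to check the rule on ordered Majorana monomials.

**Lemma 4.** *Overlaps can be evaluated in time polynomial in their order and the input size for product states, for Hermitian fermionic Gaussian operators, and for bosonic Gaussian states.*

*Proof.* For product states, an overlap is the product of the local overlaps.

For a Hermitian fermionic Gaussian operator, block diagonalization of its real antisymmetric covariance matrix gives rotated Majoranas $\gamma'$ such that
$$G=(\mathrm{tr}G)\prod_{l=1}^n\tfrac12\big(1+i\lambda_l\gamma'_{2l-1}\gamma'_{2l}\big),\qquad\lambda_l\in\mathbb R. \tag{15}$$
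The factors are commuting Hermitian operators. Thus $G^z$ is a scalar times a product of factors of the form
$$a_l+ib_l\gamma'_{2l-1}\gamma'_{2l}=\gamma'_{2l-1}\big(a_l\gamma'_{2l-1}+ib_l\gamma'_{2l}\big).$$
An overlap of order $k$ is then a multiple of the trace of a product of $2nk$ linear forms. By Wick's rule for the normalized trace, it is given by one Pfaffian of size $2nk$. Equation (15) also gives $|G|_1$ and $S(G)=-\partial_z\mathrm{tr}\,G^z|_{z=1}$ explicitly.

For bosons, use Williamson's normal form. The power $z$ of a thermal mode $(1-x)x^{\hat n}$ has trace $(1-x)^z/(1-x^z)$. Its characteristic function is Gaussian with variance parameter $(1+x^z)/(1-x^z)$, which has positive real part.

By the Weyl relations, an overlap is the integral of a product of such characteristic functions over $\xi_1+\dots+\xi_k=0$, with a quadratic phase. This is a Gaussian integral in $2n(k-1)$ variables whose quadratic form has positive definite real part. Diagonalizing the real and imaginary parts of the form by a common congruence reduces it to one-dimensional Gaussian integrals. ∎

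**Lemma 5.** *In family (c) of Corollary 1, any fixed overlap can be evaluated to fixed additive error in time $O(n^{1+\theta})$, for every fixed $\theta>0$.*

*Proof.* We combine Araki's locality estimate [17] with a local factorization of the kind used in [18,19].

Let $H=\sum_{i=1}^{n-1}h_i$, where $h_i$ acts on sites $i,i+1$. Write $H_{a,b}=\sum_{i=\max(a,1)}^bh_i$. For $w\in\mathbb C$ and an integer $\ell\ge1$, define
$$E_i=e^{-wH_{i-\ell,i}}e^{wH_{i-\ell,i-1}},\qquad D_i=e^{wH_{1,i}}E_i\,e^{-wH_{1,i-1}}.$$
The products telescope:
$$E_{n-1}\cdots E_1=e^{-wH}D_{n-1}\cdots D_1. \tag{16}$$

We show that each $D_i$ is close to the identity. Put $a=i-\ell$. If $a\le1$, then $D_i=1$. Otherwise, for $b\in\{i-1,i\}$, let
$$H_b'=H_{1,b}-h_{a-1},\qquad U_b=e^{wH_{1,b}}e^{-wH_b'}.$$
Since $H_{1,a-2}$ commutes with $H_{a,b}$, we have $D_i=U_iU_{i-1}^{-1}$. Moreover,
$$\partial_wU_b=U_b\,e^{wH_b'}h_{a-1}e^{-wH_b'}. \tag{17}$$

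Expand the last factor in nested commutators. If the bonds used so far form an interval of length $j$, the next commutator has at most $j$ choices inside it and two choices that extend it. The corresponding exponential generating functions are bounded by the solutions of $f_j'=jf_j+2f_{j-1}$ with $f_0=0$ and $f_j(0)=\delta_{j1}$, namely
$$f_j(x)=e^x\,\frac{(2e^x-2)^{j-1}}{(j-1)!}.$$
Each commutator costs a factor of two in norm. For $|w|\le R$, the last factor in (17) therefore has norm at most $\exp(2R+2e^{2R}-2)$. By Gronwall's inequality, $\|U_b^{\pm1}\|$ is bounded in terms of $R$ alone.

The first $\ell$ commutators do not reach $h_i$, so they agree for $b=i$ and $b=i-1$. Hence $D_i-1=O(w^\ell)$ at zero. The Schwarz lemma gives
$$\|D_i-1\|\le c(R)\,(|w|/R)^\ell.$$
For fixed $w\ne0$, $R>|w|$ and $\eta>0$, it follows that $\|D_{n-1}\cdots D_1-1\|\le\eta$ with
$$\ell=\frac{\ln n}{\ln(R/|w|)}+O(1).$$

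Apply (16) to each factor of $\mathrm{tr}\prod_{l=1}^ke^{-\beta z_lH_{j_l}}$. By Hölder's inequality, the error is at most
$$\big((1+\eta)^k-1\big)\prod_lZ_{j_l}^{1/k}.$$
The case $k=1$ gives each $Z_j$ to relative error $\eta$. Dividing by the resulting estimate of $\prod_lZ_{j_l}^{z_l}$ gives the overlap to additive error $O(\eta)$.

It remains to evaluate the approximate trace. Contract it from left to right, absorbing the operator $E_i$ of all $k$ factors at step $i$. Only $O(k\ell)$ site indices are open at any time. The cost is $n\,d_0^{O(k\ell)}$, where $d_0$ is the local dimension. A sufficiently large fixed $R$ makes this $O(n^{1+\theta})$. ∎

**Proof of Corollary 1.** Let $A_j=p_j\rho_j$, and let $H(p)$ be the Shannon entropy. Then
$$\chi=H(p)+\Delta S,\qquad P_{\rm err}=1-\Phi_C\quad\text{for }C_j=|j\rangle\langle j|.$$
The trace distance between mixtures with weights $p,p'$ equals $|X|_1$ for $A_j=(p_j-p_j')\rho_j/2$.

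For the other two quantities, take a finite set $\mathcal Q$ of strictly positive probability vectors such that every probability vector $v$ has some $q\in\mathcal Q$ with $q_j\ge e^{-\epsilon}v_j$ for all $j$. Normalizing the vectors $(\lfloor Lv_j\rfloor+1)_j$, with $L=\lceil m/\epsilon\rceil$, gives such a set. Concavity and nonnegativity of $\chi$ imply that its maximum over $\mathcal Q$ is within $\epsilon\ln m$ of the capacity.

Now suppose that an observer measures, reports a distribution $q$, and receives the payoff $\ln q_j$. The best report is the posterior distribution, so the optimal mean payoff is $I_{\rm acc}-H(p)$. Restricting the reports to $\mathcal Q$ loses at most $\epsilon$. Up to a fixed rescaling, the restricted optimum is $\Phi_C$ with $C_j=\mathrm{diag}(\ln q_j)_{q\in\mathcal Q}$.

Theorem 1 reduces each of these quantities to a number of overlaps that does not depend on the system size. Lemmas 4 and 5 evaluate them, and rescaling $\epsilon$ gives the stated accuracy.

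For bosons, we also need (3) in infinite dimension. Apply it to increasing finite-rank spectral truncations of the $A_j$. The overlaps converge by Hölder's inequality, while $|X|_1$ and $\Phi_C$ converge by their Lipschitz bounds. The entropy is needed only for $A_j\ge0$, where all eigenvalues increase to their limits. The entropies then converge because $-x\ln x$ is increasing near zero, and they are finite for Gaussian states and their finite mixtures. ∎

**Proof of Corollary 2.** We use
$$\gamma_{2l-1}=\sigma_1^z\cdots\sigma^z_{l-1}\sigma^x_l,\qquad\gamma_{2l}=\sigma_1^z\cdots\sigma^z_{l-1}\sigma^y_l.$$
If $G$ is Gaussian and $P$ is an even Majorana monomial with $\mathrm{tr}(GP)\ne0$, then $GP$ is Gaussian. This is the Schur complement formula for Pfaffians, which also gives the new covariance matrix.

We will need $\mathrm{tr}(\omega P)\ne0$ for a bounded number of products $P$ of $\sigma^z$ operators. To arrange this, replace the covariance matrix $\Gamma$ by $(1-\lambda)\Gamma+\lambda\Gamma_\uparrow$, where $\Gamma_\uparrow$ belongs to the state with all spins up. Each required expectation is a polynomial in $\lambda$ of degree at most $n$, equal to one at $\lambda=1$. Testing $O(n)$ distinct values therefore finds one at which none vanishes.

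By Markov's inequality for polynomials, every Majorana expectation changes by at most $2n^2\lambda$. We test only values $\lambda\le2^{-cn}$, with $c$ large enough in terms of $\epsilon$. The logarithmic negativity and, by Fannes' inequality, the entropy then change by less than $\epsilon/2$.

*(a)* Let $\mathcal R$ be the union of the blocks, and let $\tilde\gamma$ be the Jordan-Wigner operators of the shortened chain $\mathcal R$. For each of the $r-1$ gaps $b$, let $P_b$ be the product of $\sigma^z$ over the gap. Let $Q_b$ be the product of $\sigma^z$ over the sites of $\mathcal R$ to its right. For $x\in\{0,1\}^{r-1}$, write $P^x=\prod_bP_b^{x_b}$, and likewise for $Q$.

Define an operator $G_x$ on $\mathcal R$ by
$$\mathrm{tr}(G_x\tilde\gamma_U)=\mathrm{tr}(\omega P^x\gamma_U)$$
for every set $U$ of Majorana indices in $\mathcal R$, where $\gamma_U$ is the ordered product. This operator is Gaussian. The map $\tilde\gamma_\mu\mapsto\gamma_\mu$ extends to a $*$-homomorphism whose range commutes with $P^x$. Hence $G_x$ is Hermitian and $|G_x|_1\le1$.

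For even $U$, we have $\tilde\gamma_U=P^{x(U)}\gamma_U$, where $x(U)_b$ is the parity of the number of indices to the right of gap $b$. We also have $Q^y\tilde\gamma_UQ^y=(-1)^{x(U)\cdot y}\tilde\gamma_U$. Odd monomials have zero expectation. Pairing with every $\tilde\gamma_U$ therefore verifies the decomposition of [5], in the form
$$\omega_{\mathcal R}=2^{1-r}\sum_{x,y}(-1)^{x\cdot y}\,Q^yG_xQ^y.$$

This is a sum of $4^{r-1}$ Hermitian Gaussian operators with total trace norm at most $2^{r-1}$. Since $\Delta S$ is homogeneous of degree one, Theorem 1 and Lemma 4 compute it to any fixed accuracy. Adding the entropies of the summands, obtained from (15), gives $S(\omega_{\mathcal R})$.

*(b)* The reduced state $\omega_{12}$ of two adjacent blocks is Gaussian. Let $O$ be obtained from its Majorana expansion by multiplying each $\gamma_\mu$ of the second block by $i(-1)^{\mu+1}$. This operator is Gaussian. If $Q$ is the parity of the second block, then $O^\dagger=QOQ$.

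Partial transposition reverses the $s$ Majoranas of a monomial that lie in the second block, and multiplies each of them by $(-1)^{\mu+1}$. The reversal sign is
$$(-1)^{s(s-1)/2}=\frac{1-i}2\,i^s+\frac{1+i}2\,(-i)^s.$$
This gives the identity of [6],
$$\omega_{12}^{T_2}=\frac{1-i}2\,O+\frac{1+i}2\,QOQ.$$

Put $G=OQ$ and $G'=QGQ$. Both are Hermitian, and both are Gaussian because $\mathrm{tr}\,G=\mathrm{tr}(\omega_{12}Q)\ne0$. Multiplying the identity by $Q$ yields $|\omega_{12}^{T_2}|_1=|G+iG'|_1/\sqrt2$.

Now take
$$A_1=\frac{\sigma^x\otimes G}{4|G|_1},\qquad A_2=\frac{\sigma^y\otimes G'}{4|G|_1}.$$
Then $|\mathbf A|_1=1$, and
$$|\omega_{12}^{T_2}|_1=\sqrt2\,|G|_1\,|X|_1,\qquad|X|_1=\frac{|G+iG'|_1}{2|G|_1}\ge\frac12.$$
The last inequality holds because $G$ is the Hermitian part of $G+iG'$.

Signed powers satisfy $(\sigma^x\otimes G)^z=\sigma^x\otimes G^z$, and similarly for $\sigma^y\otimes G'$. Lemma 4 therefore evaluates the overlaps of $A_1,A_2$, and Theorem 1 gives $|X|_1$ to any fixed additive error. Since $|X|_1\ge1/2$ and $|G|_1$ is known from (15), the same holds for the logarithmic negativity. ∎
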